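\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Renewal Optimality for Timely Updating with a Unit Battery and Erasure Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

%================================
\begin{abstract}
A sensor with a unit battery and Poisson energy arrivals is considered. It sends status updates over a channel with independent erasures, no delay, and instantaneous error-free feedback. Arafa, Yang, Ulukus and Poor showed that, among {\it uniformly bounded} online policies, the long term average {\it age of information} is minimized by a {\it renewal} policy. A short, self-contained proof of this theorem is given. It rests on one identity: with erasure probability $q$, holding an energy unit at age $t$ adds to the expected area under the age curve at rate $t+q/(1-q)$. The optimal policy is read off from the sign of an integrand, and is the {\it threshold-greedy} policy found by the same authors. The proof shows that this policy is optimal among all online policies, with no boundedness assumption.
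\end{abstract}

%================================
\section{Introduction}

Consider a sensor that runs on harvested energy, can store enough for one transmission, and learns at once whether each transmission was erased. Its task is to keep the {\it age of information} (AoI), the time since its last successful update, small on average. Whenever the battery is full it must decide whether to transmit or wait, and it may use its entire past to do so. The main theorem of Arafa, Yang, Ulukus and Poor \cite[Theorem~1]{source} says that, among uniformly bounded policies, it is optimal to make the successful updates a renewal process. That paper also computes the best {\it threshold-greedy} policy, one that waits for an age threshold after a success and never waits after an erasure. It shows that each half of this rule is optimal given the other.

The proof of the renewal theorem is omitted in \cite{source} and in the journal version \cite[Theorem~3]{journal}. Both refer to the argument for the system without feedback \cite{nofb}, which builds on the erasure-free analyses in \cite{wu,finite}. That argument splits each inter-update period by its number of attempts, conditions on histories and arrival vectors, and minimizes a ratio over all histories. It discards the last, incomplete period by a separate estimate from \cite{wu} for uniformly bounded policies. Without erasures, threshold policies are known to be optimal among all online policies for any finite battery \cite{bacinoglu}. With erasures, the closest later work is that of Pan, Bedewy, Sun and Shroff \cite{pan} on random two-way delays, in which the feedback delay plays the role of the recharge time here. They prove that the threshold-greedy rule is optimal for general age penalties, by solving a Bellman equation and showing through a contraction argument that its solution is unique. Their Theorem~1 assumes regenerative policies, bounded waiting times and bounded feedback delays.

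In this paper, we prove the renewal theorem in two elementary steps. The first is an exact formula for the cost of waiting between two successes. It holds however the sensor uses its past, and can be minimized by inspection. The second is to let a competing policy turn greedy at the time horizon. This leaves its cost unchanged and makes the remainder of the last period exponential, so uniform boundedness is not needed. No reduction to stationary policies, Lagrangian or Bellman equation is used. The optimal policy and its value are those of \cite{source}. We also keep two devices from the earlier proofs: Dinkelbach's linearization of a ratio \cite{dinkelbach}, and summation over the periods that have begun by a given time \cite{wu,nofb}.

%================================
\section{System Model and Problem Formulation} \label{sec_model}

The model is that of \cite{source}. Energy units arrive as a Poisson process of rate $1$. The battery holds one unit, and arrivals that find it full are lost. An update attempt spends the stored unit, possibly at the instant it arrives, and takes no time. Each attempt is erased independently with probability $q\in(0,1)$, and the sensor learns the outcome immediately. At time $0$ the battery is empty and the age is $0$.

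Let $y_k$ be the time of the $k$th success, with $y_0=0$. The $k$th {\it epoch} runs from $y_{k-1}$ to $y_k$ and has length $L_k$. The age $a(t)$ is the time since the last $y_k\leq t$, and
\begin{align}
r(T)\triangleq\int_0^T a(t)\,dt .
\end{align}
A completed epoch contributes $\frac12L_k^2$ to this area. The problem is to find
\begin{align} \label{opt_main}
\min_{\text{online policies}}\quad\limsup_{T\rightarrow\infty}\frac{1}{T}\E\left[r(T)\right].
\end{align}
An {\it online} policy chooses its attempt times as stopping times of the history, which consists of all arrivals so far, the earlier attempts and their outcomes, and any independent randomization. It is a {\it renewal} policy if the $L_k$ are i.i.d. It is {\it uniformly bounded} if the epoch lengths admit a bound with finite second moment \cite{source,wu}.

We use the constants
\begin{align}
m\triangleq\frac{1}{1-q},\qquad c\triangleq qm=m-1 .
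\end{align}
By the strong Markov property, the arrivals after any stopping time form a fresh Poisson process. If the battery is empty and the sensor is {\it greedy} from then on, i.e., spends every unit on arrival, then its successes form a Poisson process of rate $1-q$. The time to the next success is then exponential, with mean $m$ and second moment $2m^2$.

%================================
\section{Optimality of Renewal Policies}

For $\gamma\geq0$, let $\pi_\gamma$ be the policy that transmits as soon as the battery is full and the age is at least $\gamma$. An erasure leaves the age at least $\gamma$, so $\pi_\gamma$ is threshold-greedy. It is a renewal policy, since every success restores the initial state. Moreover, from any given time on, $\pi_\gamma$ either succeeds within $\gamma$ time units or is then greedy until it succeeds. The time to its next success is thus at most $\gamma$ plus an exponential time of mean $m$. In particular, $\pi_\gamma$ is uniformly bounded.

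\begin{theorem} \label{thm_main}
Let $q\in(0,1)$, let $\lambda^*$ be the unique solution in $[c,\infty)$ of
\begin{align} \label{eq_lambda}
\frac12\lambda^2=e^{-(\lambda-c)}+\frac{2q-q^2}{2(1-q)^2},
\end{align}
and let $\gamma^*=\lambda^*-c$. Every online policy satisfies
\begin{align} \label{eq_lower}
\liminf_{T\rightarrow\infty}\frac1T\E\left[r(T)\right]\geq\lambda^*,
\end{align}
and under $\pi_{\gamma^*}$ we have $\frac1T\E[r(T)]\rightarrow\lambda^*$. Hence problem (\ref{opt_main}) is solved by a uniformly bounded renewal policy.
\end{theorem}

This contains \cite[Theorem~1]{source}.\footnote{As the wording of \cite[Theorem~3]{journal} makes explicit, that theorem asserts that renewal policies lose nothing. Not every minimizer is a renewal policy: changing the threshold in the first epoch alone does not change the long term average.} We deduce it from the following statement about one epoch, which is proved in the next section. Let $\mathcal{H}_{k-1}$ be the history at the start of epoch $k$.

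\begin{lemma} \label{lem_epoch}
If all epochs of an online policy have finite second moments, then for every $k$,
\begin{align} \label{eq_epoch}
\E\left[\tfrac12L_k^2\,\middle|\,\mathcal{H}_{k-1}\right]\geq\lambda^*\,\E\left[L_k\,\middle|\,\mathcal{H}_{k-1}\right].
\end{align}
Equality holds under $\pi_{\gamma^*}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Fix $T$, and let $y_N$ be the first success strictly after $T$. The event $\{k\leq N\}=\{y_{k-1}\leq T\}$ is determined by $\mathcal{H}_{k-1}$. For a policy as in Lemma~\ref{lem_epoch}, multiply (\ref{eq_epoch}) by the indicator of this event, take expectations, and sum these nonnegative terms over $k$. This gives
\begin{align} \label{eq_sum}
\E\left[r(y_N)\right]\geq\lambda^*\,\E\left[y_N\right].
\end{align}
Under $\pi_{\gamma^*}$ this is an equality, and so
\begin{align} \label{eq_upper}
\E\left[r(T)\right]\leq\E\left[r(y_N)\right]\leq\lambda^*\left(T+\gamma^*+m\right).
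\end{align}

Now take an arbitrary online policy, and put $\rho=\E[r(T)]$. Modify the policy so that it spends any stored unit at time $T$ and is greedy afterwards. This does not change $r(T)$. The successes after $T$ now form a Poisson process, so all epochs have finite second moments, (\ref{eq_sum}) applies, and $D\triangleq y_N-T$ is exponential with mean $m$. We have
\begin{align}
r(y_N)=r(T)+a(T)D+\tfrac12D^2 .
\end{align}
Since $\frac12a(T)^2\leq r(T)$ and $\E[D^2]=2m^2$, the Cauchy--Schwarz inequality gives $\E[a(T)D]\leq2m\sqrt{\rho}$. Therefore
\begin{align}
\lambda^*T\leq\E\left[r(y_N)\right]\leq\left(\sqrt{\rho}+m\right)^2 ,
\end{align}
that is, $\sqrt{\rho/T}\geq\sqrt{\lambda^*}-m/\sqrt{T}$. Letting $T\rightarrow\infty$ proves (\ref{eq_lower}). Together with (\ref{eq_upper}), this also gives the limit under $\pi_{\gamma^*}$.
\end{IEEEproof}

%================================
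\section{Threshold-Greedy Policies}

We now look at a single epoch, of length $L$. Time is measured from its start, so that time equals age, and expectations are conditional on the history at its start. Let $\tau_1$ be the time of the first energy arrival in the epoch, and let
\begin{align}
I\triangleq\left\{t\in[0,L):\ \text{the battery is full at time }t\right\}
\end{align}
be the set of ages at which the sensor chooses to wait. The next lemma, proved in the Appendix, gives the exact cost of this choice.

\begin{lemma} \label{lem_identity}
For every online policy with $\E[L^2]<\infty$ and every real $\lambda$,
\begin{align} \label{eq_identity}
\E\left[\tfrac12L^2-\lambda L\right]=m(m-\lambda)+\E\left[\int_I(t+c-\lambda)\,dt\right].
\end{align}
\end{lemma}

In words, waiting for a time $dt$ at age $t$ adds area $t\,dt$ directly. It also raises the age by $dt$ during all the recharging still to come in the epoch, which lasts $c$ on average. The comparison of $t+c$ with $\lambda$ is the one that defines the threshold rules of \cite{source,pan}.

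\begin{IEEEproof}[Proof of Lemma~\ref{lem_epoch}]
Put $\gamma=\lambda-c$. The integrand in (\ref{eq_identity}) is $t-\gamma$, and $I\subseteq[\tau_1,\infty)$. On every sample path, the integral is therefore smallest when $I=[\tau_1,\gamma)$, which is empty if $\tau_1\geq\gamma$. This is exactly the waiting set of $\pi_{[\gamma]^+}$, where $[x]^+=\max(x,0)$. Hence that policy minimizes (\ref{eq_identity}), and the minimum is
\begin{align} \label{eq_p}
p(\lambda)=m(1-\gamma)-\tfrac12\E\left[\left([\gamma-\tau_1]^+\right)^2\right].
\end{align}
This is continuous and strictly decreasing in $\gamma$, positive at $\gamma=0$ and negative at $\gamma=1$. So $p$ has a unique zero, with $\gamma\in(0,1)$, and both claims of the lemma hold at that zero.

It remains to identify the zero. For $\gamma\geq0$,
\begin{align}
\tfrac12\int_0^\gamma(\gamma-t)^2e^{-t}\,dt=\tfrac12\gamma^2-\gamma+1-e^{-\gamma},
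\end{align}
and so
\begin{align}
p(\lambda)&=e^{-\gamma}-\tfrac12\gamma^2+c(1-\gamma) \label{eq_p_gamma}\\
&=e^{-(\lambda-c)}+c+\tfrac12c^2-\tfrac12\lambda^2 .
\end{align}
Since $c+\frac12c^2=\frac{2q-q^2}{2(1-q)^2}$, the equation $p(\lambda)=0$ is (\ref{eq_lambda}).
\end{IEEEproof}

We close with two remarks, which the proof of Theorem~\ref{thm_main} does not use. First, $\pi_{\gamma^*}$ is the only optimal renewal policy with $\E[L^2]<\infty$. Indeed, by the renewal-reward theorem \cite{ross}, any such policy has average AoI $\E[L^2]/(2\E[L])$. If this equals $\lambda^*$, then (\ref{eq_epoch}) is tight in every epoch, so almost surely $I=[\tau_1,\gamma^*)$ up to a set of length zero. Every attempt is followed by a recharge of positive length. The sensor must therefore wait $[\gamma^*-\tau_1]^+$ before its first attempt in the epoch, and not at all before the later ones.

Second, since $e^{-0.9}>0.405$, expression (\ref{eq_p_gamma}) is positive at $\gamma=0.9$. Thus $0.9<\gamma^*<1$ for every $q$, which accounts for the nearly constant threshold observed numerically in \cite{source}.

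%================================
\section{Conclusion}

For a unit battery, Poisson energy arrivals and instantaneous erasure feedback, the optimality of renewal policies has been derived from one identity for the cost of waiting and one summation over epochs. The same argument has identified the optimal policy as the threshold-greedy policy of \cite{source}, and has removed the restriction to uniformly bounded policies.

%================================
\appendix[Proof of Lemma~\ref{lem_identity}]

Let $K$ be the number of attempts in the epoch. The $i$th attempt is preceded by a recharge interval of length $\tau_i$, during which the battery is empty, and then by a waiting interval of length $w_i\geq0$. The set $I$ is the union of the waiting intervals, and has length $|I|=\sum_{i=1}^Kw_i$. Define
\begin{align}
S\triangleq\sum_{j=1}^K\tau_j,\qquad G_i\triangleq\sum_{j=i+1}^K\tau_j .
\end{align}
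Whatever happened before it, each recharge time is exponential with mean $1$, and each attempt is erased with probability $q$. So $S$ has the same law as under the greedy policy, which is exponential with mean $m$. As $L=S+|I|$,
\begin{align} \label{eq_length}
\E[L]=m+\E\left[|I|\right].
\end{align}

Next, split the area $\frac12L^2=\int_0^Lt\,dt$ between the waiting intervals and the recharge intervals. Placed end to end from time $0$, the recharge intervals would contribute $\frac12S^2$. Inserting the $i$th wait shifts the later ones, of total length $G_i$, to the right by $w_i$. Hence, on every sample path,
\begin{align} \label{eq_area}
\tfrac12L^2=\tfrac12S^2+\sum_{i=1}^Kw_iG_i+\int_It\,dt .
\end{align}
When the $i$th attempt is made, $w_i$ is known but the outcome is not. With probability $1-q$ the attempt succeeds and $G_i=0$. Otherwise $G_i$ is a fresh copy of $S$. The conditional mean of $G_i$ is thus $qm=c$, and
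\begin{align}
\E\left[w_iG_i\mathbf{1}_{\{K\geq i\}}\right]=c\,\E\left[w_i\mathbf{1}_{\{K\geq i\}}\right].
\end{align}
Summing these nonnegative terms over $i$ shows that the middle term of (\ref{eq_area}) has mean $c\,\E[|I|]$. Therefore
\begin{align} \label{eq_mean_area}
\E\left[\tfrac12L^2\right]=m^2+\E\left[\int_I(t+c)\,dt\right].
\end{align}
Subtracting $\lambda$ times (\ref{eq_length}) from (\ref{eq_mean_area}) gives (\ref{eq_identity}). \hfill$\blacksquare$

%================================
\end{document}
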